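# One Potential for Every Depth: A Short Analysis of the Sub-gradient Method on Deep Linear Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Ma and Fattahi showed that the sub-gradient method, run on an $N$-layer diagonal linear network with $\ell_1$-loss, recovers a sparse vector from grossly corrupted measurements, keeps its layers balanced, and stays near the truth for a long time. We give a short, self-contained proof that treats all $N\ge2$ together and uses fewer samples. We also reprove their theorem that depth flattens the landscape. The printed statements need a few corrections, which we justify. Two cases of their supplementary claim on the under-parameterized regime are obtained only in a weaker form.

## 1 Introduction

With outliers and fewer samples than unknowns, the true regression vector need not minimize the $\ell_1$-loss. The main result of [1], Theorems 2 and 3 there, says that the sub-gradient method (SubGM) finds it anyway if the unknown is written as a product of $N\ge2$ small factors.

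We know of no proof other than the original. It follows the signal through $k+1$ stages, where $k$ is the sparsity, once for $N=2$ and again for $N\ge3$. Its probabilistic input takes two separate arguments, one by covering and one by bracketing entropy.

### 1.1 Our Contributions

- One decreasing potential replaces the $k+1$ stages, at every depth.
- One symmetrization argument supplies the probabilistic input for both sampling regimes.
- A counting argument shows that few coordinates can move. The escape time and the under-parameterized regime then follow from the same lemma. This also fills a gap: after convergence, [1] uses its direction-preserving property without checking the required lower bound on the error.
- The flatness theorem, Theorem 4 of [1], takes two paragraphs.

## 2 Related Works

**Diagonal networks:** Splitting the iterate into signal and residual is standard for the squared loss [3, 4, 5]. Our potential is the Bregman divergence from the mirror-descent view of these networks [6, 8]. Wu and Rebeschini [7] combine such a potential with off-support bounds in sparse phase retrieval. That a discrete gradient step shrinks the imbalance between layers is also known [9, 10].

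**Uniform bounds on sub-gradients:** Direction preservation comes from [1, 2]. VC classes are used to control sub-gradients in [11, 12]. Our counting argument resembles the bound on the size of the Lasso support in [13], and our landscape argument uses a Kashin-type inequality [14].

**Notations:** The norm $\|\cdot\|$ is Euclidean, and $z_J$ is $z$ with the entries outside $J$ set to zero. A superscript $+$ marks the next iterate. The constants $c,C$, and those in $\lesssim$ and $\asymp$, depend only on the constant $B$ below. In hypotheses, $c$ is sufficiently small and $C$ sufficiently large.

## 3 Problem Formulation

Let $\theta^\star\in\mathbb R^d$ be non-negative, with support $S$ of size $1\le k<d$. We observe $X\theta^\star+\epsilon$, where $X$ has $m\ge3$ independent standard Gaussian rows $x_i$.

**Assumption 1 (noise).** The vector $\epsilon$ is independent of $X$ and vanishes outside a set of $pm$ indices, where $p<1$. For the second half of Theorem 2 only, the entries on this set are independent and satisfy $\mathbb P(|\epsilon_i|\ge t_0)\ge p_0$.

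Write $\theta=w_1\odot\cdots\odot w_N$ and $z=\theta^\star-\theta$. The loss is $\mathcal L(\mathbf w)=F(z):=\frac1m\|Xz+\epsilon\|_1$, and SubGM is the iteration
$$w_j^+=w_j+\eta\,q\odot\prod_{i\ne j}w_i,\qquad q\in\partial F(z)=\frac1m\sum_{i=1}^m\operatorname{Sign}(\langle x_i,z\rangle+\epsilon_i)\,x_i,$$
where $\operatorname{Sign}(0)=[-1,1]$. All initial weights lie in $[\alpha^{1/N},(B\alpha)^{1/N}]$ for a constant $B\ge1$. Put $\alpha_0=0$ if the layers start equal, and $\alpha_0=\alpha$ otherwise.

Dividing $\theta^\star,\epsilon,\alpha$ by $\theta^\star_{\max}$ and multiplying $\eta$ by $(\theta^\star_{\max})^{1-2/N}$ only rescales the trajectory. We therefore take $\theta^\star_{\max}=1$, and write $1/\kappa$ for the smallest nonzero entry. In the original units, the error term $N\eta$ below becomes $N\eta(\theta^\star_{\max})^{2-2/N}$. This is the term derived in the proofs of [1], although Theorem 3 there prints it without the exponent.

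Finally, set
$$\mu=\sqrt{2/\pi}\,(1-p),\qquad D=d\sqrt{m/k},\qquad K=\log m+\min\{k,(N\eta\kappa)^2\},$$
$$H(x)=N|x|^{2-2/N},\qquad \Lambda=\int_\alpha^1\frac{dx}{H(x)}.$$
For small $\alpha$, we have $\Lambda=\frac12\log\frac1\alpha$ if $N=2$, and $\Lambda\asymp\frac1N\alpha^{-(N-2)/N}$ if $N\ge3$.

## 4 Main Results

### 4.1 Convergence at Every Depth

**Theorem 1 ($N$-layer models, $N\ge2$).** Suppose that
$$N\eta\le c,\qquad \alpha\le c/D^2,\qquad m\ge Ck^2\kappa^2\log(m)\log(md)/\mu^2 .$$
For $N\ge3$ put $\beta=\beta'=\alpha$. For $N=2$ put $\beta=\alpha^{1-\omega}$ and $\beta'=\sqrt\alpha$, for a suitable $\omega\le\frac1{24}$ with $\omega\lesssim\sqrt{k^3\log(md)/(\mu^2m)}$. With probability at least $1-Ce^{-k}$, the following hold for every choice of sub-gradients.

**(a) Convergence guarantee.** We have $\|z^{(\bar T)}\|\lesssim N\eta+D\beta$ at a time $\bar T$ satisfying
$$\frac\Lambda\eta\lesssim\bar T\lesssim\min\{k,\sqrt k\log(e\kappa)\}\,\frac{\Lambda}{\mu\eta}.$$

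**(b) Balanced property.** For $t\le\bar T$, the difference $|w^{(t)}_{i,l}-w^{(t)}_{j,l}|$ is at most $B$ times its initial value if $l\in S$, and is $O(\beta^{1/N})$ if $l\notin S$.

**(c) Long escape time.** We have $\|z^{(t)}\|\lesssim N\eta+D\beta'$ whenever
$$0\le t-\bar T\le c\mu\sqrt{\frac m{K\log d}}\cdot\frac\Lambda\eta .$$

**(d) Under-parameterized regime.** If also $m\ge CdK/\mu^2$, then for every $n\ge1$,
$$\|z^{(\bar T+n)}\|\lesssim N\eta+\sqrt d\,\alpha_0+\begin{cases}D\beta\,e^{-c\mu\eta n/\sqrt d},&N=2,\\[2pt] \min\big\{D\alpha,\ (\mu N\eta\, d^{-\frac{N-1}N}n)^{-\frac N{N-2}}\big\},&N\ge3.\end{cases}$$

Compared with [1], the sample size has no factor $\log(1/\alpha)$, and the factor $k^{3/2}$ in $\bar T$ drops to at most $k$. For $N\ge3$, the factor $\kappa^4$ becomes $\kappa^2$, and (c) has $\alpha$ in place of $\sqrt\alpha$. By (b), the printed balance bound on $S$ holds up to $\bar T$ whenever it holds at time $0$.

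**Remark 1 (corrections).** We read the printed condition $\alpha\lesssim d^2m/k$ as $\alpha\lesssim k/(d^2m)$, since the former allows $\log(1/\alpha)<0$. Appendix D shows that three further changes are forced.

1. Running times must carry the factor $1/\mu$.
2. The printed escape time $\sqrt{m(1-p)^2/k}\,\bar T$ is false for every choice of constants. The proofs in [1] arrive at $\tilde\Omega(\mu\sqrt{m/k})\Lambda/\eta$, where the tilde hides logarithms. Part (c) gives at least this, since $K\le k+\log m$.
3. The last display of Theorem 3 in [1] starts from $(d\sqrt m\,\alpha)^{N/(N-2)}$, which is too small.

**Remark 2 (where part (d) is weaker).** For $N\ge3$, the sample conditions of [1] imply ours, because $K\le\log m+\sqrt k\kappa$ and $(d^{4/3})^{3/4}(k^2\kappa^4)^{1/4}=d\sqrt k\kappa$. For $N=2$ they imply ours when $K\lesssim\log m$, in particular whenever $\eta$ is below the smallest nonzero entry. Otherwise we need $dK/\mu^2$ samples where [1] asks for $d\log(m)/\mu^2$. In addition, when the layers start unequal, (d) has the extra term $\sqrt d\,\alpha$. Neither limitation concerns (a)–(c).

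### 4.2 Flatness Around the Balanced Solution

Let $\mathbf w^\star=(\sqrt[N]{\theta^\star},\dots,\sqrt[N]{\theta^\star})$, and let
$$\Delta(\gamma)=\mathcal L(\mathbf w^\star)-\min_{\|\mathbf w-\mathbf w^\star\|_\infty\le\gamma}\mathcal L(\mathbf w)$$
be the largest decrease of the loss within distance $\gamma$. This is the quantity discussed in Theorem 4 of [1], whose displays interchange the two losses.

**Theorem 2 (flatness).** Suppose that $N\ge2$ and $Ck\log(ed/k)/\mu^2\le m\le d/10$.

- With probability at least $1-2e^{-k}$, we have $\Delta(\gamma)\le3d\gamma^N/\sqrt m$ for all $\gamma>0$.
- With probability at least $1-e^{-p_0pm/8}-e^{-cd}$, we have, for all $\gamma>0$,
$$\Delta(\gamma)\gtrsim\min\{\sqrt{p_0p}\,d\gamma^N/\sqrt m,\ p_0p\,t_0\}.$$

If $\gamma\le\min\{t_0/\sqrt d,1\}$ and $p_0pm\ge\max\{1,t_0^2\}$, the minimum is its first term and the probability exceeds $1/16$, as claimed in [1]. Some such proviso is needed, because $\Delta(\gamma)\le\mathcal L(\mathbf w^\star)$. If each corrupted entry is $\pm t_0$ with probability $p_0$ and zero otherwise, this loss has mean $p_0pt_0$ and vanishes with probability at least $1-p_0pm$.

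## 5 Proof Techniques

The main probabilistic input says that, on any small set carrying almost all of the error, sub-gradients point along the error.

**Proposition 1 (direction preservation).** Let $1\le s\le d$, $0<\delta\le1$ and $m\delta^2\ge Cs\log(ed/s)$. With probability at least $1-e^{-s}$, the following hold for all $|J|\le s$, all $z$, and all $q\in\partial F(z)$.

(i) $\|q_J\|\le2$.

(ii) If $z_J\ne0$ and $\|Xz_{J^c}\|_\infty\le\delta\|z_J\|/16$, then
$$\Big\|q_J-\varphi\frac{z_J}{\|z_J\|}\Big\|\le\delta\quad\text{for some }\varphi\in[\mu,1].\tag{1}$$

The next lemma removes the layers from the problem.

**Lemma 1 (one coordinate).** Fix a coordinate, omit its index, and put $W=\max_j|w_j|$ and $c_0=1/(12B)$.

(i) If $\eta\sum_{t'<t}|q^{(t')}|\le\omega\Lambda$ with $\omega\le c_0$, then at time $t$ we have $W^N\le B\alpha^{1-\omega}$ for $N=2$, and $W^N\le2B\alpha$ for $N\ge3$.

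(ii) As long as $|q|\le2$ and $|\theta|\le2$, the imbalances $|w_i^2-w_j^2|$ do not increase, $W^N\le B(|\theta|\vee\alpha_0)$, and
$$\theta^+=\theta+\eta hq\qquad\text{with}\qquad\tfrac12H(\theta)\le h\le CH(|\theta|\vee\alpha_0).$$

Our inductions will maintain $\|\theta\|_\infty\le2$, so that (ii) applies. Fix $C_0\ge1$ with $h_l\le C_0N/2$. Since $N\eta\le c$, every step satisfies
$$2\eta h_l\le\tfrac12(|\theta_l|\vee\alpha_0),\qquad\|z_J^+-z_J\|\le C_0N\eta\quad(|J|\le s).\tag{2}$$

**Definition 1 (regular step).** For $\varepsilon\le1$, a step is *$(J,\varepsilon)$-regular* if $\|z_J\|\ge C_0N\eta$ and (1) holds with $\delta=\varepsilon\mu$.

At such a step, put $\nu=\eta\varphi/\|z_J\|$ and $\xi=z_J-\|z_J\|q_J/\varphi$. For $l\in J$, the update is a convex combination:
$$z_l^+=(1-a_l)z_l+a_l\xi_l,\qquad a_l=\nu h_l\in[0,\tfrac12],\qquad\|\xi\|\le\varepsilon\|z_J\|.\tag{3}$$
In particular,
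$$|z_l^+|\le\max\{|z_l|,\ \varepsilon\|z_J\|\}.\tag{4}$$
One scalar inequality controls our potentials along (3).

**Lemma 2 (drift).** Let $u'=(1-a)u+a\xi$ with $0\le a\le\frac12$, and let $\chi\asymp1$ between $u$ and $u'$. Then
$$\int_u^{u'}x\chi(x)\,dx\le a(C\xi^2-cu^2).$$

*Proof.* Substitute $x=u+ra(\xi-u)$ with $0\le r\le1$, and note that
$$x(\xi-u)=\xi(\xi-u)-(1-ra)(\xi-u)^2\le\xi^2-\tfrac14(\xi-u)^2\le\tfrac54\xi^2-\tfrac18u^2.\qquad\square$$

Before $\bar T$, every step is regular for $J=S$, and Lemma 2 makes a potential decrease. After $\bar T$, we add to $S$ the few coordinates that move, and apply (3) on the larger set.

## 6 Conclusion

Depth enters the dynamics through the function $H$, and the data enter through Proposition 1. We leave open whether the two limitations in Remark 2 can be removed.

## A Proof of the Landscape Theorem

The textbook facts (F1)–(F6) are stated in Appendix E.

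**Upper bound.** Apply Proposition 1 with $J=S$ and $\delta=\mu$. For every nonzero $z$ supported on $S$, it gives $\langle q,z\rangle\ge0$. So $F$ is non-decreasing along rays in $\mathbb R^S$, and $F(z_S)\ge F(0)$ for all $z$. If $\|\mathbf w-\mathbf w^\star\|_\infty\le\gamma$, then $\|z_{S^c}\|_\infty\le\gamma^N$. By (F5), $\|X\|\le3\sqrt d$ with probability at least $1-e^{-d/2}$. Hence
$$F(z)\ge F(z_S)-\frac{\|X\|\,\|z_{S^c}\|}{\sqrt m}\ge F(0)-\frac{3d\gamma^N}{\sqrt m}.$$

**Lower bound.** Let $Y$ consist of the $n=d-k\ge0.9d$ columns of $X$ outside $S$. Let $\psi$ be 1-Lipschitz with $\psi(0)=0$, and let $g$ be standard Gaussian. By (F2), (F4) and (F5), with probability at least $1-e^{-nr^2/2}$,
$$\min_{\|a\|=1}\frac1n\sum_l\psi(\langle Y_l,a\rangle)\ge\mathbb E\psi(g)-2\sqrt{m/n}-r.\tag{5}$$
Taking $\psi=|\cdot|$ and $r=0.03$ gives $\|Y^\top a\|_1\ge n\|a\|/10$ for all $a$. By separation, $Y[-1,1]^n$ contains the Euclidean ball of radius $n/10$. Let $I=\{i:|\epsilon_i|\ge t_0\}$. By Chernoff's bound, $|I|\ge p_0pm/2$ with probability at least $1-e^{-p_0pm/8}$. We can therefore choose $v$ with $\|v\|_\infty\le\gamma^N$ and
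$$Yv=b\operatorname{sgn}(\epsilon)_I,\qquad b=\min\Big\{t_0,\ \frac{n\gamma^N}{10\sqrt{|I|}}\Big\}.$$
Outside $S$, set $w_1=v/\gamma^{N-1}$ and all other weights equal to $\gamma$. The loss falls by exactly $b|I|/m$, which is the claimed bound. $\square$

## B Proofs of the Convergence Results

### B.1 Proof of Lemma 1

(i) Since $W^+\le W+\eta|q|W^{N-1}$,
$$\int_{W^N}^{(W^+)^N}\frac{dx}{H(x)}=\int_W^{W^+}x^{1-N}dx\le\eta|q|.$$
Summing over steps gives $\int_{B\alpha}^{W^N}dx/H(x)\le\omega\Lambda$. For $N=2$ this is the claim. For $N\ge3$, use
$$\int_{B\alpha}^{2B\alpha}\frac{dx}{H(x)}\ge\frac{\alpha^{-(N-2)/N}}{4BN}\ge c_0\Lambda.$$

(ii) Initially $|w_i^2-w_j^2|\le(B^{2/N}-1)\alpha_0^{2/N}$. While this holds, the inequality $\min_jw_j^2\le|\theta|^{2/N}$ gives $W^N\le B(|\theta|\vee\alpha_0)\le2B$. The identity
$$(w_i^+)^2-(w_j^+)^2=(w_i^2-w_j^2)\Big(1-\eta^2q^2\prod_{r\ne i,j}w_r^2\Big)$$
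then shows that the imbalances do not increase, so the initial bound persists.

View $\theta$ as a function of $w\in\mathbb R^N$, so that $w^+=w+\eta q\nabla\theta$. On the segment from $w$ to $w^+$, all weights have size at most $W(1+4B\eta)$. Hence the Hessian of $\theta$ has norm at most $4BN$ there. Taylor's formula gives $h=(1+O(N\eta))\|\nabla\theta\|^2$. Finally, $H(\theta)\le\|\nabla\theta\|^2\le H(W^N)$, where the first inequality is AM–GM. $\square$

### B.2 Proof of Theorem 1

Choose
$$\delta_1=C_1\sqrt{k\log(md)/m},\qquad\delta_2=c_2\mu/\sqrt K,\qquad\varepsilon_i=\delta_i/\mu,$$
with $C_1\ge96B$ large and $c_2$ small. The sample size gives $\varepsilon_1\le c/(\sqrt k\kappa)$ and $\delta_2\ge\kappa\delta_1$.

We use Proposition 1 with the pairs $(k+1,\delta_1)$ and $(s,\delta_2)$, where $s$ is chosen below. By (F5), we may also assume $\max_i\|x_i\|_1\le3d\sqrt{\log m}$, which fails with probability at most $e^{-d}$. The hypothesis of Proposition 1(ii) then holds whenever, for some $b>0$,
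$$\|z_{J^c}\|_\infty\le2Bb\quad\text{and}\quad\|z_J\|\ge(\delta_1/\delta)Db.\tag{6}$$

With $C_2$ large, put
$$T_1=\Big\lceil C_2\min\{k,\sqrt k\log(e\kappa)\}\frac\Lambda{\mu\eta}\Big\rceil,\qquad\omega=\frac{2\delta_1\eta T_1}\Lambda.$$
Then $\omega$ obeys the bound in the theorem, and $\omega\le c_0\log(e\kappa)/(2\kappa)\le c_0/2$. In particular $\kappa^{2\omega}\le2$. Since $D\ge\kappa$ and $\alpha\le c/D^2$,
$$D\beta\le\sqrt c\,D^{2\omega-1}\le2\sqrt c/\kappa,\qquad D\beta'\le\sqrt c.\tag{7}$$
Define $\bar T$ as the first time at which $\|z_S\|\le C_0N\eta+D\beta$.

#### Residual Dynamics

We claim that, for $t\le\min\{\bar T,T_1\}$,
$$|z_l^{(t)}|\le\theta_l^\star-\alpha\quad(l\in S),\qquad\sum_{t'<t}|q_l^{(t')}|\le2\delta_1t\quad(l\notin S).\tag{8}$$
This holds at $t=0$. Whenever it holds, Lemma 1(i) gives $|z_l|\le W_l^N\le2B\beta$ outside $S$, so $\|\theta\|_\infty\le2$.

Suppose it holds at a time $t<\min\{\bar T,T_1\}$. Then (6) applies, with $b=\beta$ and $\delta=\delta_1$, both to $J=S$ and to $J=S\cup\{l\}$. The second choice gives $|q_l|\le\delta_1+2B/D\le2\delta_1$ for $l\notin S$. The first makes the step $(S,\varepsilon_1)$-regular. For $l\in S$,
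$$\varepsilon_1\|z_S\|\le\varepsilon_1\sqrt k\le\frac1{2\kappa}\le\theta_l^\star-\alpha,$$
so (4) completes the induction.

#### Signal Dynamics

Consider the potential
$$\Phi=\sum_{l\in S}\int_0^{z_l}\frac{x\,dx}{H(\theta_l^\star-x)}\ \ge0.$$
By (8), $\theta_l\ge\alpha$ on $S$. By (2), the weight $\chi(x)=h_l/H(\theta_l^\star-x)$ is therefore of order one between $z_l$ and $z_l^+$. Lemma 2 gives
$$\Phi^+-\Phi\le\nu\,(C\|\xi\|^2-c\|z_S\|^2)\le-c\mu\eta\|z_S\|.\tag{9}$$
We also have
$$\Phi\le4\Lambda\sum_{l\in S}z_l^2/\theta_l^\star.\tag{10}$$
Indeed, if $z_l\ge\theta_l^\star/2$, the $l$-th term of $\Phi$ is at most $z_l\Lambda$. Otherwise it is at most $2z_l^2/H(\theta_l^\star)$, and integrating over $[\theta^\star_l/2,\theta^\star_l]$ shows that $\Lambda\ge\theta_l^\star/(2H(\theta_l^\star))$.

For $r\in2^{\mathbb Z}$, let $n_r$ count the steps before $\min\{\bar T,T_1\}$ with $r/2<\|z_S\|\le r$. Each lowers $\Phi$ by at least $c\mu\eta r$. Applying (10) at the first of them, where $|z_l|\le\min\{\theta_l^\star,r\}$, gives
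$$n_r\lesssim\frac\Lambda{\mu\eta}\,\min\Big\{\sum_{l\in S}\min\Big(\frac{\theta_l^\star}r,\frac r{\theta_l^\star}\Big),\ \sqrt k,\ \kappa r\Big\}.$$
Only $r<2\sqrt k$ occurs. Summing over $r$, the first bound gives $O(k)$, and the other two together give $O(\sqrt k\log(e\kappa))$. For $C_2$ large, the total number of steps is less than $T_1$. Thus $\bar T<T_1$, and
$$\|z^{(\bar T)}\|\le C_0N\eta+D\beta+2B\sqrt d\,\beta\lesssim N\eta+D\beta.$$

At time $\bar T$, a coordinate with $\theta_l^\star=1$ has $\theta_l\ge\frac12$. Lemma 1(i) then forces $2\eta\bar T>c_0\Lambda$. This proves (a).

#### Balanced Property

Outside $S$, we have already shown $W_l^N\le2B\beta$. On $S$, omit the coordinate index. Since $\theta\ge\alpha$, Lemma 1(ii) gives
$$|w_j|\ge\theta/W^{N-1}\ge(B\theta)^{1/N}/B\ge w_j^{(0)}/B.$$
Hence $w_j^+/w_j=1+\eta q\theta/w_j^2\ge1-4B^2\eta>0$, and the weights stay positive. Dividing the non-increasing quantity $|w_i^2-w_j^2|$ by $w_i+w_j$ proves (b).

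#### A Contraction Lemma

**Lemma 3.** Let $J\supseteq S$ with $|J|\le s$. Suppose that
$$128C_0N\eta+16\sqrt{|J|}\,\alpha_0\le R\le1,\qquad\varepsilon^2(\log m+\min\{k,\kappa^2R^2\})\le c.$$
For $t_1\le t<t_2$, assume that $\|z_J\|\le R$, and that the step is $(J,\varepsilon)$-regular whenever $\|z_J\|\ge R/128$. Then
$$\|z_J^{(t_2)}\|\le\max\Big\{\frac R2,\ \frac R4+16e^{-\lambda(t_2-t_1)}\|z_J^{(t_1)}\|\Big\}.$$
Here $\lambda=c\mu\eta H(R/\sqrt{|J|})/R$ if $R\le1/(2\kappa)$, and $\lambda=0$ otherwise.

*Proof.* If $\|z_J\|<R/128$ at some step, restart just after the last such step. There $\|z_J\|\le R/64$ by (2), so the second term in the maximum is at most $R/2$. It thus suffices to prove the bound by the second term when $t_2>t_1$ and all steps are regular. In that case $\|\xi\|\le\varepsilon R$ and $\nu\ge\mu\eta/R$. By (4),
$$|z_l^{(t)}|\le\max\{|z_l^{(t_1)}|,\varepsilon R\}\le R\qquad(l\in J,\ t_1\le t\le t_2).\tag{11}$$

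Let $U$ be the set of $l\in S$ for which $|z_l|>\theta_l^\star/2$ at one of these times. It is empty if $R\le1/(2\kappa)$. By hypothesis, either $\varepsilon^2k\le c$ or $\varepsilon R\le1/(2\kappa)$. In the latter case, the maximum in (11) is $|z_l^{(t_1)}|$ for $l\in U$. In both cases,
$$\|z_U^{(t_2)}\|^2\le\|z_U^{(t_1)}\|^2+cR^2.\tag{12}$$

We measure the rest of the error by $O(\log m)$ quantities $V$. Each has a scale $b\le1$ and satisfies
$$V^+\le V+\nu H(b)\,(C\varepsilon^2R^2-cV).\tag{13}$$

*On $S\setminus U$.* For dyadic $b$, let $V$ be the sum of $z_l^2$ over those $l$ with $b/2<\theta_l^\star\le b$, discarding empty groups. Here $h_l\asymp H(b)$. By (3), $(z_l^+)^2\le(1-a_l)z_l^2+a_l\xi_l^2$, which gives (13).

*On $J\setminus S$.* Let $b_0=R/(16\sqrt{|J|})\ge\alpha_0$. For $b=b_0,2b_0,4b_0,\dots$ up to $R$, put
$$u_l=(|z_l|-b)_+,\qquad V=\sum_{l\in J\setminus S}\int_0^{u_l}\frac{H(b)}{H(b+x)}\,x\,dx\le\sum_lu_l^2.$$
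By convexity, $u_l^+\le(1-a_l)u_l+a_l|\xi_l|$, and the right side is within $\eta h_l$ of $u_l$. If $|z_l|\ge b$, apply Lemma 2 with $\chi(x)=h_l/H(b+x)$, which is of order one by (2). The $l$-th term grows by at most $\nu H(b)(C\xi_l^2-cu_l^2)$. If $|z_l|<b$, then $u_l=0$ and $h_l\lesssim H(b)$, so the term grows by at most $a_l^2\xi_l^2\lesssim\nu H(b)\xi_l^2$. This gives (13).

We have $\nu H(b)\le1$, and all scales are at least $b_0$ when $\lambda>0$. Iterating (13) therefore yields
$$V^{(t_2)}\le e^{-2\lambda(t_2-t_1)}V^{(t_1)}+C\varepsilon^2R^2.$$

It remains to compare $\sum V$ with the error. A coordinate outside $S$ contributes at most $b|z_l|$ at each scale $b<|z_l|$, and nothing at the other scales. If $|z_l|\ge2b_0$, it contributes at least $b^2/8\ge z_l^2/128$ at the scale with $2b\le|z_l|<4b$. Hence
$$\sum V\le2\|z_{J\setminus U}\|^2,\qquad\|z_{J\setminus U}\|^2\le128\sum V+R^2/64.$$
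Together with (12) and $\varepsilon^2\log m\le c$, these give
$$\|z_J^{(t_2)}\|^2\le256e^{-2\lambda(t_2-t_1)}\|z_J^{(t_1)}\|^2+R^2/16.\qquad\square$$

#### Long Escape Time

Take $s=\min\{d,\lfloor cm\delta_2^2/\log(ed)\rfloor\}$. Let $T$ be the integer part of the window length in (c), and set
$$J=S\cup\Big\{l:\ \eta\sum_{\bar T\le t<\bar T+T}|q_l^{(t)}|>c_0\Lambda/2\Big\}.$$
We claim that $|J|\le s$. This is clear if $s=d$. Otherwise $s\ge2k$ and $\eta T\le c\sqrt s\,\Lambda$. If $J\setminus S$ contained a set $I$ of size $n=\lfloor s/2\rfloor$, Proposition 1(i) would give
$$n\,c_0\Lambda/2<\eta\sum_t\|q_I^{(t)}\|_1\le2\eta T\sqrt n,$$
a contradiction. The set $J$ depends on the trajectory, which is harmless because Proposition 1 is uniform in $J$.

By (8) and Lemma 1(i), $\|z_{J^c}\|_\infty\le2B\beta'$ throughout the window. Put
$$R=C_3(N\eta+D\beta+D\beta'/\kappa),$$
with $C_3$ large, so that $\|z_J^{(\bar T)}\|\le R/64$. By (6) and $\delta_2\ge\kappa\delta_1$, every step with $\|z_J\|\ge R/128$ is $(J,\varepsilon_2)$-regular. By (7), $R\le1$ and $\kappa R\le C_3N\eta\kappa+\frac14$. So the numerical conditions of Lemma 3 hold for $c_2$ small.

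By induction on $t$, Lemma 3 with $t_1=\bar T$ gives $\|z_J^{(t)}\|\le R/2$ throughout the window. This also maintains $\|\theta\|_\infty\le2$. Adding $\|z_{J^c}\|\le2B\sqrt d\,\beta'$ proves (c).

#### Under-parameterized Regime

Now Proposition 1 applies with $(d,\delta_2)$, so we take $J=[d]$. The same induction gives $\|z^{(t)}\|\le R_0:=C_3(N\eta+D\beta)$ for all $t\ge\bar T$. If $R_0>1/(2\kappa)$, then $N\eta\ge D\beta$ by (7), and (d) follows.

Otherwise, let $C(N\eta+\sqrt d\,\alpha_0)\le R\le R_0$. By Lemma 3, a bound $\|z\|\le R$ that holds from some time on improves permanently to $R/2$ after
$$\lceil5/\lambda\rceil\lesssim\frac{d^{(N-1)/N}R^{-(N-2)/N}}{\mu N\eta}$$
further steps. For $N=2$, this number does not depend on $R$, which gives the exponential rate. For $N\ge3$, the halving times form a geometric series dominated by its last term. Solving for $R$ gives (d). $\square$

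## C Proof of Proposition 1

Condition on $\epsilon$. Fix $J$ and a unit vector $v$ supported on $J$, and put $\zeta_i=\langle x_i,v\rangle$. For $u$ supported on $J$ and $b\ge0$, write $r_i=\langle x_i,u\rangle+\epsilon_i$ and
$$f_i(u,b)=|\zeta_i|-2(\zeta_i)_-\mathbf 1\{r_i>b\}-2(\zeta_i)_+\mathbf 1\{r_i<-b\}.$$
Thus $f_i=\zeta_i\operatorname{sgn}r_i$ if $|r_i|>b$, and $f_i=|\zeta_i|$ otherwise. Consequently, for every $q\in\partial F(z)$,
$$\langle q,v\rangle\le\frac1m\sum_if_i(z_J,\|Xz_{J^c}\|_\infty).\tag{14}$$

**Deviation.** Let $Z=\sup_{u,b}\sum_i\sigma_if_i$, with independent uniform signs $\sigma_i$. The sets $\{i:r_i>b\}$ and $\{i:r_i<-b\}$ are cut out by half-spaces with at most $s+2$ parameters. Given $X$, (F1) therefore yields $\mathbb E_\sigma Z\le C\sqrt s\,\|\zeta\|$. By (F3), for $\lambda>0$,
$$\mathbb E_\sigma e^{2\lambda Z}\le e^{C\lambda\sqrt s\|\zeta\|+2\lambda^2\|\zeta\|^2}\le e^{Cs+3\lambda^2\|\zeta\|^2}.$$
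Take $\lambda=\delta/96$. By (F2),
$$\mathbb E\exp\Big(\lambda\sup_{u,b}\sum_i(f_i-\mathbb Ef_i)\Big)\le e^{Cs}(1-6\lambda^2)^{-m/2}\le e^{Cs+6\lambda^2m}.$$
By Markov's inequality, the supremum is at most $m\delta/8$ except with probability $e^{Cs-m\delta^2/1536}$. Take a union bound over the at most $(ed/s)^s$ sets $J$, and over $v$ in the nets of (F6). The total failure probability is at most $e^{-s}$.

**Mean.** Always $\mathbb Ef_i\le\sqrt{2/\pi}$. So (14) gives $\langle q,v\rangle\le1$ on the net, which proves (i).

For $u\ne0$, write $\langle x_i,u\rangle=\|u\|g$ and $\zeta_i=\varrho g+g'$, where $\varrho=\langle u,v\rangle/\|u\|$. Here $g'$ is a centered Gaussian of variance at most one, independent of $g$. Then
$$\mathbb E\,\zeta_i\operatorname{sgn}r_i=\varrho\sqrt{2/\pi}\,e^{-\epsilon_i^2/(2\|u\|^2)},\qquad\mathbb E\,|\zeta_i|\mathbf 1\{|r_i|\le b\}\le\frac{2b}{\|u\|}.$$
The second bound holds because $1+|x|$ times the Gaussian density is at most one. It follows that
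$$\frac1m\sum_i\mathbb Ef_i\le\varphi\varrho+\frac{4b}{\|u\|},\qquad\varphi:=\frac{\sqrt{2/\pi}}m\sum_ie^{-\epsilon_i^2/(2\|u\|^2)}\in[\mu,1].$$
Under the hypothesis of (ii), (14) now gives $\langle q-\varphi z_J/\|z_J\|,v\rangle\le\delta/8+\delta/4$ on the net. By (F6), this proves (1). $\square$

## D Why the Corrections Are Needed

Take $k=1$, all initial weights equal to $\alpha^{1/N}$, and corrupted entries $\pm t_0$. Since $\|q\|_\infty\le2$, the iterates up to any fixed horizon are bounded independently of $t_0$. For $t_0$ large, the corrupted samples therefore keep the signs $\operatorname{sgn}\epsilon_i$. The layers stay equal, and while $\theta_l\le2$,
$$\int_{\theta_l}^{\theta_l^+}\frac{dx}{H(x)}=\int_{w_{1,l}}^{w_{1,l}^+}x^{1-N}dx=\eta q_l\,(1+O(N\eta)).\tag{15}$$

**The factor $1/\mu$.** With high probability,
$$\|q\|_\infty\le\max_l\frac1m\sum_{i:\epsilon_i=0}|x_{i,l}|+\frac1m\|X^\top\operatorname{sgn}\epsilon\|_\infty\lesssim1-p+\sqrt{\frac{\log(md)}m}\lesssim\mu.$$
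By Lemma 1(i), the signal needs $\Omega(\Lambda/(\mu\eta))$ steps to reach $1/2$.

**The escape time.** Fix $M\ge1$. Let $p=1/4$, $\alpha=m^{-4}$ and $N\eta=1/m$. Let $m\to\infty$, with $d/m$ a large constant depending on $M$. By (5) with $\psi(x)=(x-M)_+$, with high probability every $a\ne0$ has $\max_l\langle Y_l,a\rangle>M\|a\|$.

The average of $q^{(t)}$ over $t<T$ is $X^\top a/m$, where $|a_i|=1$ on the corrupted samples. Some coordinate of this average therefore exceeds $M/(2\sqrt m)$. If $\|\theta\|_\infty\le2$ up to time $T$, summing (15) gives
$$2\Lambda\ge\eta T\Big(\frac M{2\sqrt m}-O(1/m)\Big),\qquad\text{so}\qquad T\le\frac{8\sqrt m\,\Lambda}{M\eta}.$$
The printed claim, together with Appendix B for the initial steps, would keep $\|\theta\|_\infty\le2$ up to time $c\sqrt m\,\Lambda/\eta$. This is impossible for large $M$. The example also shows that, when $K\asymp\log m$ and $p$ is fixed, the window in (c) can in general be improved only by logarithmic factors.

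**The decay for $N\ge3$.** Fix $d$, $p$ and $N$. Let $\alpha\to0$, $\eta=\alpha^2$ and $m\asymp\log^2(1/\alpha)$. Our proof of (d) keeps $\|\theta\|_\infty\le2$. By (15), after $O(\Lambda/\eta)$ steps every coordinate outside $S$ is still at least $c\alpha$. The printed bound at time $\bar T+1$ is $O(N\eta+(d\sqrt m\,\alpha)^{N/(N-2)})=o(\alpha)$.

## E Preliminaries on Concentration

We use the following facts from [15, 16]. The $\sigma_i$ are independent uniform signs.

**(F1) VC bound.** If a family $\mathcal C$ of subsets of $[m]$ has VC dimension at most $V\ge1$, then $\mathbb E\max_{I\in\mathcal C}|\sum_{i\in I}\sigma_ia_i|\le C\sqrt V\|a\|$ for all $a\in\mathbb R^m$. This is Dudley's inequality combined with the VC covering bound [15, Theorems 8.1.3 and 8.3.18], for the measure with masses $a_i^2/\|a\|^2$. Half-spaces through the origin of $\mathbb R^n$ have VC dimension $n$.

**(F2) Symmetrization.** For independent processes $f_i$ and convex increasing $\Psi$,
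$$\mathbb E\Psi\Big(\sup\sum_i(f_i-\mathbb Ef_i)\Big)\le\mathbb E\Psi\Big(2\sup\sum_i\sigma_if_i\Big).$$

**(F3) Bounded differences.** If flipping $\sigma_i$ changes $Z$ by at most $c_i$, then $\mathbb Ee^{\lambda(Z-\mathbb EZ)}\le e^{\lambda^2\sum_ic_i^2/8}$.

**(F4) Contraction.** For bounded $A\subset\mathbb R^n$ and 1-Lipschitz $\psi$ with $\psi(0)=0$,
$$\mathbb E\sup_{a\in A}\sum_i\sigma_i\psi(a_i)\le\mathbb E\sup_{a\in A}\sum_i\sigma_ia_i.$$

**(F5) Gaussian concentration.** An $\ell$-Lipschitz function of a standard Gaussian vector exceeds its mean by $r$ with probability at most $e^{-r^2/(2\ell^2)}$. Also, $\mathbb E\|X\|\le\sqrt m+\sqrt d$.

**(F6) Nets.** The unit sphere of $\mathbb R^s$ has a subset $\mathcal N$ of size at most $5^s$ such that $\|x\|\le2\max_{v\in\mathcal N}\langle x,v\rangle$ for all $x$.
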